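# A Nearest-Point Proof of the Full Weak Support of MacEachern's Dependent Dirichlet Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barrientos, Jara and Quintana (2012) proved that a dependent Dirichlet process has full weak support when its copulas have positive densities, its precision parameters are positive, and its centering distributions have a common support. We give a short proof of this theorem and of its single-weights and single-atoms versions. The stick-breaking recursion makes the support of any finite vector of integrals invariant under simple moves. Applying these moves at the point of the support nearest to a target shows that this point is the target. No approximation of measures or truncation of series is needed. The argument also covers dependent stick-breaking processes whose stick variables have positive densities, and yields the Hellinger support of mixtures whose kernels are bounded and continuous in the parameter.

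**Keywords:** Related probability distributions, Bayesian nonparametrics, Copulas, Weak support, Hellinger support, Stick-breaking processes

## 1 Introduction

This paper concerns priors for a family $\{G_x : x\in\mathscr X\}$ of probability measures indexed by predictors. The dependent Dirichlet process (DDP) of MacEachern (1999, 2000) lets the ingredients of Sethuraman's (1994) series vary with $x$:

$$G_x=\sum_{i=1}^\infty V_i(x)\prod_{l<i}\{1-V_l(x)\}\,\delta_{\theta_i(x)}. \tag{1}$$

A basic question is whether such a prior charges every weak neighborhood of every family of measures carried by the support of the atoms.

MacEachern (2000) gave a first positive answer. Barrientos, Jara and Quintana (2012), hereafter BJQ, gave sufficient conditions in terms of copulas, and showed that it is enough for either the weights or the atoms to depend on $x$. Their proof replaces the target by a dominated one, passes to a partition as in Ferguson (1973), and imposes nested inequalities on the stick variables. The single-weights case also needs a rational approximation. Ascolani et al. (2021) reuse the reduction to partitions, D'Angelo et al. (2025) extend the result to thinned processes, and Iturriaga et al. (2022) study supports on Polish spaces under several topologies. For one random measure, see Hjort (2000) and Bissiri and Ongaro (2014).

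The shortest earlier route known to us is the textbook argument for one random measure (Ghosal and van der Vaart 2017, Chapter 3), adapted to several predictors. It approximates the targets by finitely supported measures and rewrites these with common weights or common atoms. It then solves for the stick variables, and controls the effect of perturbing them and of discarding the tail of (1).

The proof below has none of these steps. It looks only at the first term of (1) and uses one inequality in $\mathbb R^m$. Its ingredients are classical. The stick-breaking recursion appears in Feigin and Tweedie (1989), Sethuraman (1994) and Hjort (2000). Invariance of the support under such a recursion is familiar from iterated function systems (Hutchinson 1981; Diaconis and Freedman 1999). The inequality is the first-order condition for a nearest point, which also drives the algorithm of Frank and Wolfe (1956). We have not found these ingredients combined to prove a support theorem for the DDP.

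Section 2 defines the processes. Section 3 proves the weak support theorems and then treats mixtures and general stick-breaking processes. Section 4 comments on the scope of the argument. No result of BJQ is used in the proofs.

## 2 MacEachern's dependent Dirichlet processes

The *support* $\operatorname{supp}Y$ of a random element $Y$ is the set of points whose open neighborhoods all have positive probability. For a random vector in Euclidean space it is closed and nonempty.

### 2.1 Copulas and joint supports

Let $\{Y(x):x\in\mathscr X\}$ be a real-valued process specified by marginals and copulas. For each finite set $F\subseteq\mathscr X$,

$$(Y(x))_{x\in F}\overset{d}{=}(\tau_x(U_x))_{x\in F}, \tag{2}$$

where $\tau_x$ is the quantile function of $Y(x)$ and the distribution function of $(U_x)_{x\in F}$ is the copula attached to $F$. We say that $Y$ has *positive copulas* if, for every $F$, the vector $(U_x)_{x\in F}$ has an almost everywhere positive Lebesgue density on the unit cube.

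For vector-valued $Y$ we use the same definition, allowing $U_x$ to take values in a cube $(0,1)^r$ and $\tau_x$ to be any measurable map. This covers both coordinatewise quantiles and successive conditional quantiles.

**Lemma 1.** *If $Y$ has positive copulas and every $Y(x)$ has support $D$, then $(Y(x))_{x\in F}$ has support $D^F$ for every finite $F$.*

**Proof:** Let $B_x$, $x\in F$, be nonempty relatively open subsets of $D$. The variable $U_x$ has a density and falls in $\tau_x^{-1}(B_x)$ with positive probability, so this set has positive Lebesgue measure. Hence so does $\prod_{x\in F}\tau_x^{-1}(B_x)$. The integral of the positive joint density over this product is therefore positive, and it equals $\mathbb P\{Y(x)\in B_x,\ x\in F\}$. □

### 2.2 The three versions of the process

Let $G_x^0$, $x\in\mathscr X$, be probability measures on $S\subseteq\mathbb R^q$ with a common support $\Theta$, and let $\alpha_x>0$.

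**Definition 1.** *Let $V_1,V_2,\ldots$ be i.i.d. processes on $\mathscr X$ with $\mathrm{Beta}(1,\alpha_x)$ marginals. Independently of them, let $\theta_1,\theta_2,\ldots$ be i.i.d. processes with marginals $G_x^0$. The family (1) is called a* DDP. *It is a single-weights DDP* (wDDP) *if $V_i(x)=V_i$ does not depend on $x$, and a single-atoms DDP* ($\theta$DDP) *if $\theta_i(x)=\theta_i$ does not depend on $x$.*

We take the atoms to be $\Theta$-valued, which changes no finite-dimensional distribution.

The notation of BJQ also permits $\alpha_x=0$, but their proof requires a nonsingular beta law. This restriction is necessary: if $\mathrm{Beta}(1,0)$ is read as $\delta_1$, then $G_x$ is a point mass, and full support fails unless $\Theta$ is a single point.

## 3 The main results

### 3.1 Preliminaries

Let $\mathscr P(\Theta)$ be the set of Borel probability measures on $\Theta$, with the weak topology, and give $\mathscr P(\Theta)^{\mathscr X}$ the product topology. This set carries the process, and it is closed in $\mathscr P(S)^{\mathscr X}$ by the portmanteau theorem. The process has *full weak support* if every basic open neighborhood of every $\{P_x\}\in\mathscr P(\Theta)^{\mathscr X}$ has positive probability. In that case no smaller closed set carries it.

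A basic neighborhood of $\{P_x\}$ is specified by a tolerance, predictors $x_1,\ldots,x_m$ (repetitions allowed), and bounded continuous functions $f_1,\ldots,f_m$ on $\Theta$. Fix these predictors and functions, and put

$$Z=\Big(\int f_j\,dG_{x_j}\Big)_{j\le m},\qquad z=\Big(\int f_j\,dP_{x_j}\Big)_{j\le m}.$$

Full weak support says exactly that $z\in\operatorname{supp}Z$ for all such choices.

Let $F$ be the set of distinct predictors among $x_1,\dots,x_m$. We regard $V_i$ and $\theta_i$ as random elements of $[0,1]^F$ and $\Theta^F$. For $v\in[0,1]^F$, $a\in\Theta^F$ and $y\in\mathbb R^m$, write

$$f(a)=\big(f_j(a_{x_j})\big)_{j\le m},\qquad v\odot y=(v_{x_j}y_j)_{j\le m}.$$

### 3.2 Weak support of the three versions

The following three results are Theorems 1–3 of BJQ.

**Theorem 1.** *A* DDP *whose processes $V_1$ and $\theta_1$ have positive copulas has weak support $\mathscr P(\Theta)^{\mathscr X}$.*

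**Proof:** Let $K=\operatorname{supp}Z$. Separating the first term of (1) gives

$$Z=Z'+V_1\odot\{f(\theta_1)-Z'\}, \tag{3}$$

where $Z'$ is built from $(V_i,\theta_i)_{i\ge2}$ as $Z$ is built from $(V_i,\theta_i)_{i\ge1}$. Thus $Z'$ also has support $K$. Since $Z'$, $V_1$ and $\theta_1$ are independent, their joint support is the product of their supports. The right side of (3) is a continuous function of them, so

$$y+v\odot\{f(a)-y\}\in K\quad\text{for all } y\in K,\ v\in\operatorname{supp}V_1,\ a\in\operatorname{supp}\theta_1. \tag{4}$$

As $K$ is closed and nonempty, it has a point $y$ nearest to $z$. By Lemma 1, we may take in (4) any $a\in\Theta^F$ and $v=(s,\ldots,s)$ with any $s\in[0,1]$. Hence $K$ contains the segment from $y$ to $f(a)$. The function $s\mapsto\|z-y-s\{f(a)-y\}\|^2$ on $[0,1]$ is therefore smallest at $s=0$, and differentiating there gives

$$\langle z-y,\ f(a)-y\rangle\le0\quad\text{for all }a\in\Theta^F.$$

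Integrate this inequality with respect to $\bigotimes_{x\in F}P_x$, under which $f(a)$ has mean $z$. The result is $\|z-y\|^2\le0$, so $z=y\in K$. □

**Theorem 2.** *A* wDDP *whose process $\theta_1$ has positive copulas has weak support $\mathscr P(\Theta)^{\mathscr X}$.*

**Proof:** Here $\operatorname{supp}V_1=\{(s,\ldots,s):s\in[0,1]\}$. These are the only values of $v$ used above, so the same proof applies. □

**Theorem 3.** *A* $\theta$DDP *whose process $V_1$ has positive copulas has weak support $\mathscr P(\Theta)^{\mathscr X}$.*

**Proof:** Property (4) still holds, now with $\operatorname{supp}\theta_1=\{(b,\ldots,b):b\in\Theta\}$ and, by Lemma 1, $\operatorname{supp}V_1=[0,1]^F$. Again let $y\in K$ be nearest to $z$. Fix $x\in F$, and let $v$ equal $s$ at $x$ and $0$ elsewhere. Differentiating the squared distance at $s=0$ gives

$$\sum_{j:\,x_j=x}(z_j-y_j)\{f_j(b)-y_j\}\le0\quad\text{for all }b\in\Theta.$$

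Integration with respect to $P_x$ yields $\sum_{j:\,x_j=x}(z_j-y_j)^2\le0$. This holds for every $x\in F$, so $z=y\in K$. □

### 3.3 The support of mixture models

The next result gives the Hellinger support in Theorems 4 and 9 of BJQ, without their equicontinuity condition (iii). It rests on a standard use of Scheffé's (1947) theorem: if probability densities converge pointwise to a probability density, then they converge in $L^1$.

**Theorem 4.** *Let $\lambda$ be a $\sigma$-finite measure on a sample space $\mathscr Y$. Let $\psi\ge0$ be jointly measurable on $\mathscr Y\times\Theta$, and assume that*

*(i) $\int\psi(t,\theta)\,\lambda(dt)=1$ for every $\theta\in\Theta$;*

*(ii) $\theta\mapsto\psi(t,\theta)$ is bounded and continuous for every $t\in\mathscr Y$.*

*Put $p_Q=\int\psi(\cdot,\theta)\,Q(d\theta)$ and $\mathscr M=\{p_Q:Q\in\mathscr P(\Theta)\}$. If $\{G_x\}$ has weak support $\mathscr P(\Theta)^{\mathscr X}$, then the support of $\{p_{G_x}\}$ in $\mathscr M^{\mathscr X}$, with the product Hellinger topology, is all of $\mathscr M^{\mathscr X}$.*

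**Proof:** Each $p_Q$ is a probability density, by (i) and Tonelli's theorem. If $Q_n\to Q$ weakly, then $p_{Q_n}\to p_Q$ pointwise by (ii). Scheffé's theorem gives convergence in $L^1(\lambda)$, and hence in Hellinger distance, because $(\sqrt u-\sqrt w)^2\le|u-w|$ for $u,w\ge 0$. The weak topology on $\mathscr P(\Theta)$ is metrizable, so $Q\mapsto p_Q$ is continuous. The preimage of a nonempty basic open subset of $\mathscr M^{\mathscr X}$ is therefore nonempty and open in $\mathscr P(\Theta)^{\mathscr X}$, and so has positive probability. □

If the ambient space consists of all families of $\lambda$-densities, the support is accordingly the closure of $\mathscr M^{\mathscr X}$.

### 3.4 Extensions to dependent stick-breaking processes

**Definition 2.** *In Definition 1, let the $V_i$ be independent $[0,1]$-valued processes with possibly different laws, such that the weights in (1) sum to one almost surely for each $x$. The family (1) is then called a dependent stick-breaking process. Its single-weights and single-atoms versions are defined as before.*

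The following result comprises Theorems 6–8 of BJQ.

**Theorem 5.** *Consider any of the three versions in Definition 2, and suppose that every $V_i(x)$ has a positive density on $[0,1]$. Assume that each $V_i$ has positive copulas, except in the single-weights version, and that $\theta_1$ has positive copulas, except in the single-atoms version. Then the weak support is $\mathscr P(\Theta)^{\mathscr X}$.*

**Proof:** Define $Z_n\in\mathbb R^m$ by

$$Z_{n,j}=\sum_{i\ge n}V_i(x_j)\prod_{n\le l<i}\{1-V_l(x_j)\}\,f_j(\theta_i(x_j)).$$

The series converges absolutely, since $f_j$ is bounded and its coefficients are nonnegative with sum at most one. We have $Z_1=Z$ and

$$Z_n=Z_{n+1}+V_n\odot\{f(\theta_n)-Z_{n+1}\},$$

where $Z_{n+1}$, $V_n$ and $\theta_n$ are independent. The supports of $V_n$ and $\theta_n$ do not depend on $n$, and they are the same as in the corresponding theorem of Section 3.2.

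As in the derivation of (4), each map $y\mapsto y+v\odot\{f(a)-y\}$ with $v\in\operatorname{supp}V_1$ and $a\in\operatorname{supp}\theta_1$ sends $\operatorname{supp}Z_{n+1}$ into $\operatorname{supp}Z_n$. Hence the closed set

$$K=\bigcap_{n\ge1}\operatorname{supp}Z_n$$

satisfies (4). It is nonempty, because the choice $v=(1,\ldots,1)$ shows that $f(a)\in\operatorname{supp}Z_n$ for every $n$. The nearest-point arguments of Section 3.2 use only that $K$ is closed, is nonempty and satisfies (4). They give $z\in K\subseteq\operatorname{supp}Z$. □

Theorem 4 therefore applies to these processes as well.

## 4 Concluding remarks

The copulas enter the proofs only through Lemma 1, so their positivity can be replaced by the conclusion of that lemma. Theorem 1 needs even less from the weights. Since its proof only differentiates at $s=0$, it suffices that, for each finite $F$, the support of $V_1$ contain points $(s,\ldots,s)$ with $s>0$ arbitrarily small.

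BJQ derive their Kullback–Leibler results by combining full weak support with a theorem of Wu and Ghosal (2008). Theorems 1–3 and 5 supply the first input, and we do not revisit the second. The nearest-point argument is qualitative: it gives no numerical lower bound on the prior mass of a neighborhood, and it does not address topologies that are uniform in the predictor.
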